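# Computing with Threshold Logic Networks under Unfair Update Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous threshold logic networks are meant to compute correctly in whatever order their units are updated, but the standard constructions are stopped by an order that abandons a single unit. We ask how many units may be *starved* in this way, when an adversary chooses both the units and the times. Assuming that units are updated one at a time from a prescribed initial configuration, we show that T update sweeps of any network of n units can be simulated, despite f starved units, by an asymmetric network of O(f) + poly(n, log T) units, and by a symmetric network (a Hopfield net) of O(f (log log T)³) + poly(n, log T) units. Hence networks of polynomial size m can decide every language in PSPACE/poly when a small constant fraction of their units, or in the symmetric case m/log³ m units, are starved. If half of the units may be starved, only languages in P/poly can be decided.

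## 1 Introduction

Orponen [13] showed that recurrent threshold logic networks can do without global synchronization. A network updated in a fixed cyclic order can be simulated by a slightly larger one whose update order is arbitrary, and the simulation preserves symmetry of the weights. One assumption on the order nevertheless remains: it has to be *fair*, returning to every unit again and again. This is a global requirement too, and no unit can check it, since a neighbor that will never be updated looks exactly like a slow one.

The constructions of [13] depend heavily on fairness. The asymmetric network, for instance, has at most one unstable unit at any time, and the computation stops if that unit is neglected. The same is true of symmetric networks with a unique, exponentially long transient, such as those of Michel and Scott [8]. (For other networks in which all transients from some state are long, see [9, 14, 15].)

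The obvious remedy is replication. A unit can be replaced by 2f + 1 units, of which either f or f + 1 are on. The network then survives the loss of f units, but its size is multiplied by 2f + 1. Applied to [13], this gives O(fn) units in the asymmetric case and O(f(n + log T)) units in the symmetric case, for a computation of length T. The fraction of units that may be lost thus falls inversely with the size of the simulated network.

In this paper we show that the cost can be made additive, provided that updates occur one unit at a time. For asymmetric nets O(f) + poly(n, log T) units suffice (Theorem 1), and for symmetric nets O(f (log log T)³) + poly(n, log T) (Theorem 2). Conversely, no network that tolerates the starvation of half its units can be forced to compute for long (Theorem 3).

Theorem 2 also has a consequence for local search. There are Hopfield nets of m units in which every run from a certain state keeps more than m/log³ m units unstable for 2^{m^{Ω(1)}} steps. With that many unstable units, replicas or disjoint copies of the earlier constructions last only quasi-polynomially long.

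The simulations have two main parts. The first is a memory in which every bit is spread over all the storage units, so that the remaining units can compensate for the frozen ones. The second, needed only in the symmetric case, replaces the exponential clock of Haken used in [13]. That clock is a chain of about log T stages, each indispensable. Ours is a tree, managed by the computation it drives, in which a neglected branch can be bypassed.¹ For a general survey of these network models, see [16].

> ¹ Several ingredients are borrowed. Starved units correspond to the crash failures of distributed computing [3]. Writing around stuck cells goes back to Kuznetsov and Tsybakov [6], and our write procedure is a form of matching pursuit [7]. Separated weight scales are used as in [13, 15], and the control of heavy connections through ties broken by light ones as in [8, 9]. Work on circuits with faulty gates [4, 11, 17] concerns gates that output wrong values. A starved unit merely keeps a value that the others can read, and our proofs depend on this.

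## 2 Preliminaries

A *threshold logic network* consists of units with states x_i ∈ {0,1}. An update of unit i sets x_i to 1 if Σ_j w_ij x_j is at least the threshold of i, and to 0 otherwise. The unit is *unstable* if this would change x_i. The network is *symmetric* if w_ij = w_ji for all i, j, and has no *self-connections* if all w_ii = 0. A *sweep* updates units 1, …, n in this order. We may assume that the weights of an n-unit network are integers of O(n log n) bits [10].

An *update order* is an infinite sequence of units, which are updated one at a time. It *starves* the units that occur in it only finitely often. A network N′ *simulates T sweeps of N despite f starved units* if the following hold for every initial state x of N.

* Each unit of N′ starts with a constant, a bit of x, or the complement of such a bit, according to a fixed assignment.
* Every order that starves at most f units leads N′ to a *halting* configuration. Halting is defined by a fixed linear inequality in the states of the units.
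* In the first halting configuration, n further fixed linear inequalities give the state of N after T sweeps.

Deciding a language despite f starved units is defined in the same way, with one network for each input length and one output inequality. We assume T ≥ 4 throughout.

It is convenient to work with integer variables instead of units. Let E be a quadratic polynomial in integer variables z_1, …, z_k. A *step* changes one variable by ±1, and it *descends* if it lowers E.

**Lemma 1** *Suppose that at every point reachable from the initial point by descending steps, all |z_i| ≤ Z and no step leaves E unchanged. Let κ_1, …, κ_k be positive integers. Then there is a symmetric network of Σ 2(Z + κ_i) units, without self-connections, whose changing updates are exactly the descending steps. Every available descending step of z_i can be made by at least κ_i different units.*

*Proof.* Give z_i a group of 2(Z + κ_i) units, and let z_i be the number of them that are on, minus Z + κ_i. Substitute this into E and replace each x_j² by x_j. The result is the energy function [5] of a symmetric network without self-connections, in which a unit is unstable exactly when flipping it lowers E. At least κ_i units of group i are always on, and at least κ_i are off. ∎

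We call κ_i the *thickness* of z_i. The variable is *live* if fewer than κ_i of its units are starved, and *dead* otherwise. A run with finitely many changes has a *last configuration*, and there no live variable has a descending step. We prove that a network halts by showing that no non-halting configuration can be the last.

## 3 Asymmetric Nets

We describe almost the entire network by an energy function, so that it can be reused in Section 4. The only asymmetry will be in the updates of one variable φ ∈ {0,1}, which supplies the power. For the moment φ may change arbitrarily.

### Counters and control

The network is a list of components 1, …, k, each with *visible* and possibly *hidden* variables. Its energy is

E = Γ·E_pen + Σ_j Λ^{k+1−j} E_j + E_0.

The term E_j involves only the variables of component j and the visible variables of earlier components; φ counts as earlier than everything in this section. An integer affine form z is *confined* to {0,1} by adding z(z − 1) to E_pen. All terms take values in ½ℤ.

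We shall bound all the variables independently of Λ and Γ. Choosing first Λ and then Γ large enough therefore ensures the following. No descending step violates a confinement. Any other step in component j that changes E_j descends exactly when it lowers E_j. A step of a hidden variable that changes neither E_pen nor E_j is decided by E_0.

A *condition* is a rational linear inequality in any of the visible variables. We write it as C > 0, with C taking values in ℤ + ½, and let H be an integer larger than all the values |C|. There are three kinds of components.

*The control* is a finite automaton. Its states are colored modulo 3 so that every transition leads to the next color; this can be arranged by tripling the states. Each state σ has an *entry condition* C_σ > 0, a visible variable b_σ and a hidden variable r_σ, both confined. We say that σ is *on* if b_σ = 1, and write J = Σ b_σ. Initially b_σ = r_σ = 1 for the start state, and the others are 0. The term of the control is

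Σ_σ ( b_σ/2 − r_σ(b_σ + φ − 1) ).

To E_0 we add 4H r_σ r_τ for each pair of distinct states of the same color, and −r_σ Ψ_σ for each σ, where

Ψ_σ = C_σ + H(Σ_{τ→σ} b_τ − 1) + 2H b_σ − 4H Σ_{τ of the color after σ} b_τ.

*A switch* is a confined visible variable z with term z(1 − 2Σ b_σ), the sum being over some set of states. It moves to 1 when one of these states is on, and to 0 otherwise.

*A counter* has a visible variable y and hidden variables p, q, with y − p and q − y confined. Initially p = y = q. Its term is (y − ρ)², where the *rest point* ρ is an integer affine form in earlier visible variables.

A counter also has an *up-guard* U > 0 and a *down-guard* U′ > 0, and it contributes −qU + pU′ to E_0. A guard has the form C + H(Σ b_σ − 1), summed over the states that *open* the counter in that direction. We separate states that open counters by states that do not. A guard then holds exactly when an opening state is on and C > 0. A counter is *closed* while both its guards fail, and *live* if its three variables are live.

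**Lemma 2**

(a) *A counter steps only towards its rest point.*

(b) *Between two consecutive steps of a counter in the same direction, there is a moment at which the guard for that direction holds. Thus a counter advances by at most 1 in a direction while that guard fails, and a closed counter drifts by at most 1.*

(c) *If a counter is away from its rest point, the guard for the direction of the rest point holds, and the other guard fails, then one of its variables can descend.*

(d) *The set of states that are on runs through a sequence {σ}, {σ,τ}, {τ}, …, where σ → τ is a transition and the entry condition of τ held at some moment when σ alone was on.*

(e) *A variable of the control can descend if J = 2 and φ = 0. The same is true if J = 1, φ = 1, and the entry condition of some successor holds.*

*Proof.* A step of y changes (y − ρ)² by an odd number, which gives (a). An up-step of y needs p = y and q = y + 1, and leaves q = y. Before a second up-step, q must rise, which it does only when U > 0. The other direction is symmetric, and (b) follows. For (c), say ρ > y. If q = y then q can rise, if p = y − 1 then p can rise, and otherwise y can rise.

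In the control, b_σ can descend exactly when it differs from r_σ. The variable r_σ moves to the common value of b_σ and φ if these agree, and is decided by E_0 otherwise.

Suppose σ alone is on. Then Ψ_σ > 0, so r_σ stays at 1. For τ ≠ σ we have Ψ_τ < H, and Ψ_τ > 0 exactly when σ → τ and C_τ > 0. So r_τ can rise exactly when these hold, φ = 1, and no other r of its color is 1. Afterwards either r_τ falls again or b_τ rises.

Suppose σ and τ are on. Then Ψ_τ > 0 and all other Ψ's are negative. Only r_σ and b_σ can change. The former falls if φ = 0, and the latter falls if r_σ = 0. This proves (d) and (e). ∎

We can now speak of programs. To *wait* for one of several conditions is to be in a state whose successors have these entry conditions. The control may be arbitrarily slow to react once a condition has been observed. Each counter in this section has two possible rest points, selected by a switch. To *set* a rest point is to change the switch and wait for it to respond.

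### A memory spread over many counters

Let s be the number of bits to be stored. Take vectors h_1, …, h_G ∈ {−1,1}^s, with s ≤ G = O(s²), such that the list is closed under negation and the coordinates of a random member are uniform and four-wise independent [2]. Then Σ_g ⟨h_g,e⟩² = G‖e‖² for every e, and so

‖Σ_g u_g h_g‖ ≤ √G·‖u‖ for all u ∈ ℝ^G.  (1)

The fourth moment of ⟨h_g,e⟩ is at most 3‖e‖⁴. By the Paley–Zygmund inequality and symmetry, for e ≠ 0,

⟨h_g,e⟩ > ‖e‖/2 for at least 3G/32 indices g.  (2)

Put γ = 10⁻⁷, and let R ≥ 1/γ be an integer. A *bank* consists of counters u_1, …, u_G with rest points 0 or R, and its value is Σ u_g h_g. We use two *registers*: X, the sum of three banks, and X′, a fourth bank.

Put θ_0 = 40sG and Θ = GR + θ_0. Each bank has the following auxiliary counters:

* *test counters* t_1, …, t_G, with rest points 0 or R;
* a counter θ, with rest points θ_0 or Θ;
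* a counter c, with rest points −Θ − 2 or GR.

The u_g of a bank share one switch, as do its t_g. All these counters start, and hence remain, between their two rest points.

The variables of the u_g and t_g have thickness ⌈(f + 1)/(γG)⌉, so fewer than γG of these counters are dead. All other variables in this section have thickness f + 1 and are live.

Each bank serves to write one fixed affine function F into its register. This F may depend on the other register and on outside counters, all of which are closed during the write. We require that ‖F‖ ≤ γR, and that changing each of these counters by at most 1 changes F by at most 7G in norm. Let e be F minus the value of the register being written, and let ω = Σ u_g − θ for the bank in use.

The idea is to add vectors h_g that correlate with the error e, and to lower the required correlation θ whenever the test counters certify that few such vectors are left. In detail:

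0. Run all banks of the register down, until the sum of their counters is at most γGR. Run θ up to Θ and c down to −Θ − 2. With everything closed, set the rest points of the u_g in use to R, that of θ to θ_0, and that of c to GR.
1. Open c upwards, with condition c < ω. Wait for c ≥ ω.
2. Run the t_g down until Σ t_g ≤ GR/100. Close them and set their rest points to R.
3. Open each u_g upwards with condition ⟨h_g,e⟩ > θ, and each t_g upwards with condition ⟨h_g,e⟩ ≤ θ. Wait for ω > c and go to 1, or for Σ t_g ≥ 0.97GR and go to 4.
4. Open θ downwards, with condition ω ≤ c. Wait for ω > c and go to 1, or for θ ≤ θ_0 and stop.

Here "run" means setting the appropriate rest point and opening the counter unconditionally. Put η = 4θ_0.

**Lemma 3** *The write makes O(GR + Θ) control transitions. If the last configuration of a run occurs during the write and has J = 1, then one of the awaited conditions holds in it. When the write stops, and until the register is written again, the register is within distance η of the value that F had at the end of step 0.*

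*Proof.* Call the end of step 0 the *start*. From then on the u_g only rise and θ only falls, so ω never decreases. Each return to step 1 follows an increase of ω, which proves the first claim.

By Lemma 2(b), every step of a u_g or of θ, except possibly its first after the start, is preceded by a moment since its previous step at which its guard held. Call such steps *fresh*, and fix such a moment for each. Let û_g be the starting value of u_g, plus the number of those fresh steps made during the write whose moments have passed. Simultaneous moments are ordered arbitrarily. Then |û_g − u_g| ≤ 1.

Let ê be the error computed from û and from the starting values of all other counters. By (1) and the assumption on F,

‖ê − e‖ ≤ 10G, and so |⟨h_g, ê − e⟩| ≤ θ/4.

At the start the counters of the register sum to at most 2γGR, and each lies in [0,R]. By (1), the starting value ê_0 satisfies

‖ê_0‖ ≤ γR + 3√(2γ)·GR < GR/700.

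At the moment of a fresh step of u_g we have ⟨h_g,ê⟩ > 3θ/4. Hence

‖ê − h_g‖² ≤ ‖ê‖² − 3θ/2 + s ≤ ‖ê‖² − θ.  (3)

In particular, ‖ê‖ never increases.

We claim that ‖ê‖ ≤ 3θ throughout. This is clear while θ ≥ Θ − 2, so consider the moment of a fresh step of θ. By Lemma 2(b), c is at most the value that ω had at the end of the preceding step 1. Since ω ≤ c, neither θ nor any u_g has moved since then.

During the intervening step 3, the test counters whose up-guard never held contributed at most GR/100 + G to Σ t_g. That sum reached 0.97GR, so more than 29G/32 of the guards held at some time. For these g the present ê satisfies ⟨h_g,ê⟩ ≤ 5θ/4. By (2), ‖ê‖ ≤ 5θ/2 ≤ 3(θ − 1), which proves the claim.

By the claim and (3), each fresh step of a u_g lowers ‖ê‖ by at least 1/6. At all times, therefore,

Σ u_g ≤ 2γGR + G + 6‖ê_0‖ < GR/100,

and fewer than G/100 of the u_g equal R.

Now apply Lemma 2(c) to a last configuration. In step 3, every g for which u_g and t_g are both live has u_g = R or t_g = R, so Σ t_g ≥ 0.98GR. When the u_g or t_g are being run down, the live ones are at 0, so their sum is at most γGR. The other waits concern only θ, c and switches, which are live.

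Finally, ‖ê‖ ≤ 3θ_0 when the write stops. Afterwards the counters of the bank in use stay within 2 of û, and those of the register's other banks within 1 of their starting values. By (1) this adds at most 4G ≤ θ_0 to the error. ∎

### The asymmetric simulation

We store bits as coordinates of X close to ±A, where A = 20sηY. Here Y = 1; a larger Y is used in Section 4. Take R = 2As/γ.

To *push* a bit, write X′ := X and then X := (X′_2, …, X′_s, ±A), using one bank of X for each sign. The third bank is reserved for Section 4. A bit leaves X after s pushes, so its error never exceeds 2sη. The requirements on F are met, and the control can read the oldest bit from the sign of X_1.

The control thus has a circular tape of s bits. Coding symbols by a fixed number of bits, and using an end marker, it can simulate any fixed Turing machine on Ω(s) cells with O(s) pushes per step.

Any initial tape contents x ∈ {−1,1}^s can be loaded by putting

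u_g = (2A/G)·|{ j : h_gj = x_j }|

in one bank of X and zero in the others, since then Σ u_g h_g = Ax. Each unit is thereby set to a constant, a tape bit, or its complement.

We can now state the first result.

**Theorem 1** *For every network N of n units and all T and f, there is an asymmetric network of O(f) + poly(n, log T) units, without self-connections, that simulates T sweeps of N despite f starved units, when units are updated one at a time.*

*Proof.* Write N, its initial state and T on the tape, with s = poly(n, log T). The control runs a fixed Turing machine that performs the sweeps, rotates the tape to its home position, and enters a final state σ. The halting inequality is b_σ ≥ 1, and the outputs are signs of coordinates of X.

Represent the variables by units as in Lemma 1. The units of φ, whose thickness is f + 1, ignore E and instead follow the energy Γφ(φ − 1) + φ(2J − 3). Thus φ moves to 1 when J = 1 and to 0 when J = 2.

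The control makes finitely many transitions. Between two changes of J, φ changes at most once, and while φ is constant every change lowers E. So every run has a last configuration, in which φ has the value that J asks for. By Lemmas 2(e) and 3, the control has then reached its final state.

There are O(G) variables, all bounded by poly(n, log T). Of these, O(1) have thickness f + 1, and the rest have thickness O(1 + f/G). Lemma 1 gives the size. ∎

## 4 Symmetric Nets

In a symmetric net the oscillation of φ must itself lower the energy. We drive it by a clock of counters, which come first in the list of components. Since guards may refer to later variables, the control can still decide which of these counters move. We first describe this interface, then the clock, and finally its connection to φ.

### Reading and moving the clock

Suppose that the clock counters y_i stay in [−Y,Y]. With the tape in its home position, reserve for each i a *result cell* and a field holding an integer v_i ∈ [−2Y,2Y] in binary. This integer is given by an affine form v_i(X), whose coefficients sum in absolute value to at most 4Y/A.

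To *sense*, write X′ := X. Then use the third bank to copy X′ back to X, except that result cell i receives y_i − v_i(X′). The clock is closed meanwhile, and the requirements on F are met.

We sense at most once between pushes, so all errors on the tape are at most 4sη. The forms v_i are then correct to within 1, and the sign of a result cell compares y_i with v_i correctly unless they differ by at most 4sη + 1. By binary search the control obtains *estimates* of all the y_i with error at most ξ = 5sη, drift included.

The clock is opened only in two *winding states*, one for each direction d = ±1. The condition for y_i to move in direction d is d(v_i(X) − y_i) > 0. To *select* y_i, the control sets v_i to its estimate plus dD, for a constant D given below. For the other counters it sets v_i = −2dY, which keeps them closed.

### A clock with many branches

Let L be the least integer with L ≥ 2 and

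2^{L^L} > 3(4L²)^L·T,

and put ℓ = 2L and B = 4L². Consider a tree in which every node of depth less than L has B children, ordered from left to right, and every node of depth L has one child, a *leaf*. Let V ≤ 3B^L be the number of nodes other than the root. Then L = O(log log T) and V = poly(log T). Put

P = 10Vξ, D = 12P, Q = 20VD, K = (ℓ² + 3)Q, Y = 2KVQ.

Every node v other than the root has two counters a_v, a′_v and an *output* o_v = a_v − a′_v. The *input* I_v of an inner node is the sum of its children's outputs. The input of a leaf is the sum of the outputs of all left siblings of its ancestors. A node *depends* on u if o_u occurs in its input.

Both counters of v have rest point K·I_v, which is permissible if the nodes are listed in postorder. We call χ_v = I_v − a_v/K the *charge* of v. A node with a large charge can move its output either way, by letting one counter or the other approach the rest point, and it can thereby charge the nodes that depend on it. Initially the counters of the leaves are at 2KD and the others at 0.

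On its tape the control keeps a *tally* z_v for every node, initially 0, and marks some nodes as *busy* with a job. Leaves are always busy; inner nodes initially are not.

Among the children of each node of depth less than L, up to ℓ are *withheld*. The first is the leftmost child of largest tally. Each further one is the leftmost child of largest tally among those to the right of the previous one.

The set O(v) consists of the busy child of v if there is one. Otherwise it is the union of the sets O(u) over the children u that are not withheld. The nodes in O(root) are *offered*.

Only an offered node u can *complete* its job. When it does:

* z_u increases by 1, and u ceases to be busy or, if it is a leaf, starts a new job;
* the parent of u, unless it is the root, becomes busy;
* the subtrees of the right siblings of u are *reset*: their tallies become 0, their jobs are dropped, and their leaves start new jobs.

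These rules ensure that no node has two busy children.

Give a node of depth k the *weight* B^{1−k}. By induction from the leaves, O(v) has weight at least B^{−k}(1 − ℓ/B)^{L−k} when v has depth k ≤ L. Since Lℓ/B = ½,

the offered nodes weigh at least ½, and all nodes together weigh BL + 1.  (4)

A job consists in moving the node's output: downwards if its estimate at the start of the job is nonnegative, and upwards otherwise. The job is *ready* when the estimated output has moved at least D in this direction and every dependent node has estimated charge at least 2D in absolute value.

In one *round*, the control estimates all the clock counters, and completes ready jobs of offered nodes, one at a time, until there are none. Each node completes at most once, because a new job has not yet moved.

Then, for every offered v, let d_v be the sign of its estimated charge. Exactly one of a_v, a′_v advances the job by moving in direction d_v. The control picks a direction d such that the offered nodes with d_v = d weigh at least ¼, and selects these nodes' advancing counters. It may then enter the winding state for d.

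The withholding rule makes the tallies of the leaves grow very slowly.

**Lemma 4** *In T rounds, no tally of a leaf exceeds ℓ².*

*Proof.* Consider the children of a node with B children, since that node was last reset. Their *signature* is the list of tallies of the withheld ones, padded with zeros to length ℓ. It is a nonincreasing sequence. We order such sequences lexicographically.

Suppose child u completes, and let j be the number of withheld children to its left. If j < ℓ, then z_u was smaller than entry j + 1 of the signature. The first j entries are unchanged, and entry j + 1 either decreases, or keeps its value and is followed by zeros. The signature does not increase.

If j = ℓ, then z_u was at most the last entry. If it was smaller, the signature is unchanged. If it was equal, the final run z_u, …, z_u of the signature is replaced by z_u + 1, 0, …, 0, which gives the next sequence in the order.

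Thus a tally of k requires at least as many completions as there are nonincreasing sequences of length ℓ with entries below k. For k ≥ ℓ² this number is

binom(k + ℓ − 1, ℓ) > (k/ℓ)^ℓ ≥ k^L.

A node other than the root completes between any two completions of its children. So its own tally is then at least k^L.

If a leaf had tally above ℓ², its parent would have tally at least ℓ² ≥ 2. Going up L levels, the children of the root would have completed at least 2^{L^L} > VT times. But there are at most V completions in a round. ∎

Next we check that the counters can carry out these jobs.

**Lemma 5** *During T rounds:*

(a) *in the course of a job, each counter of its node stays within Q of its value at the start of the job;*

(b) *|o_v| ≤ 2Q for all v, and all clock counters lie in [−Y,Y];*

(c) *while v is offered, its rest point lies strictly beyond both its counters in direction d_v, and d_v does not change during a job.*

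*Proof.* We use simultaneous induction on time. Errors of estimation and the drift of closed counters together contribute less than P to each of the comparisons below.

(a) Consider a job of u, from the first to the last round in which u is offered. In this period the nodes depending on u are closed, and so are all other nodes contributing to their inputs. Indeed, the parent of u is not busy, and u is the only node below it that can be offered. The remaining contributors are left siblings of proper ancestors of u. If one of them becomes busy, u is not offered again before it is reset.

Hence the estimated charge of each dependent node equals the estimated output of u plus a constant, up to an error of P. Whenever u is offered but not ready, its estimated output therefore lies in one of at most V + 1 fixed intervals of length 5D: one for each dependent node, and one around the starting value.

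Between consecutive rounds in which u is offered, the estimate changes by at most 2D. So the output moves by at most 7(V + 1)D + 2D + P < Q − 1 during the job. By (c), only one counter of u is ever selected in the job, and the other drifts by at most 1.

(b) A job that raises o_v starts below P, so o_v stays below Q + P + 1 during it. Between such jobs, the up-guard of a_v and the down-guard of a′_v fail, so o_v gains at most 2. The lower bound is symmetric. Thus |K·I_v| ≤ Y, and Lemma 2(a) bounds the counters.

(c) When an inner node becomes busy, or a leaf is reset, its estimated charge has absolute value at least 2D. Initially the leaves have true charge −2D.

Consider a later time at which the node is offered, in the same job for an inner node, or before the next reset for a leaf. The contributors to its input have been closed in between. For an inner node this holds because it has been busy. For a leaf it holds because, once a contributor is busy, the leaf is not offered again before it is reset.

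By Lemma 4, the node has started at most ℓ² + 1 jobs in this period. By (a) and (b), both its counters are still on the original side of the rest point, at distance at least

K(2D − P) − (ℓ² + 1)Q − 2Q ≥ KD.

In particular, the estimated charge has the correct sign. ∎

### The symmetric simulation

It remains to turn the motion of the clock into oscillations of φ. Between the clock and the control we insert one more component. It consists of two counters α and β, with their usual hidden variables but with the single joint term

(α + β − K′S)²,

where S is the sum of all clock counters and K′ is chosen below. We define φ = α − β and confine it. The up-guard of α and the down-guard of β are 3/2 − J. The other two guards are J − 3/2. Put

Δ = S − (α + β)/K′.

This component has two properties.

First, suppose Δ ≠ 0 and none of its variables can descend. Then φ = 1 if J = 1, and φ = 0 if J = 2. For example, let J = 1 and φ = 0. The argument of Lemma 2(c) applies to α upwards if Δ > 0, and to β downwards if Δ < 0. The case J = 2 is symmetric.

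Second, α + β moves by at most 3 while J is constant. For J = 1, Lemma 2(b) shows that α falls by at most 1 and β rises by at most 1, and α + β = 2α − φ = 2β + φ. Again J = 2 is symmetric.

Thus Δ acts as a store of energy, and each control transition uses at most 6/K′ of it. This leads to the main result.

**Theorem 2** *For every network N of n units and all T and f, there is a symmetric network of O(f (log log T)³) + poly(n, log T) units, without self-connections, that simulates T sweeps of N despite f starved units, when units are updated one at a time.*

*Proof.* The control simulates N as in Theorem 1, and performs one clock round after each sweep. At the end of the round it skips the winding if it observes Δ ≥ 2P or Δ ≤ −2P. If it observes Δ < 2P and then Δ > −2P, it enters the winding state for d and waits for dΔ ≥ 2P.

The tape needs poly(n, log T) + O(V log Y) bits. Since Y is polynomial in V and s, some s = poly(n, log T) suffices. By Lemma 3, a sweep together with its round and the final rotation of the tape takes at most W = poly(n, log T) control transitions, independently of K′. Take K′ = 20W, and start with α = β and Δ = 2P.

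After |Δ| ≥ 2P has been observed, and until the next such observation or winding state, drift reduces |Δ| by at most 4V and the control reduces it by at most 1. (Selected counters that move after the observation only increase dΔ.) So |Δ| ≥ P whenever no winding state is on. Likewise, |Δ| ≤ 3P when a winding state turns on.

Give the variables of α and β thickness f + 1. Give those of a clock node of weight w thickness ⌈4(f + 1)w⌉. The selected nodes weigh at least ¼, so at least one selected counter is live.

The whole network now descends a single energy function, so every run has a last configuration. Suppose a winding state is on there. By Lemmas 2(c) and 5(c), a live selected counter has moved until its guard failed, that is, by at least 11P in direction d. No clock counter has moved by more than 1 in the opposite direction. Hence dΔ ≥ −3P + 11P − P ≥ 2P, and the awaited condition holds.

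So Δ ≠ 0 in every last configuration, and φ has the value that J asks for. As in Theorem 1, Lemmas 2(e) and 3 show that the control has reached its final state.

The number of variables and their ranges are poly(n, log T). By (4), their total thickness is O(fBL) + poly(n, log T), and BL = 4L³ = O((log log T)³). Lemma 1 completes the proof. ∎

**Corollary 1** *There is δ > 0 such that every language in PSPACE/poly is decided by asymmetric networks of polynomial size m despite δm starved units, and by symmetric networks of polynomial size m despite m/log³ m starved units.*

*Proof.* Such a language is decided by networks of polynomial size n under parallel updates [12], and hence, by doubling the network as in [13], under sweeps. Here T = 2^n sweeps suffice. Apply the theorems with f = n^k. If the constant k is large enough, then f dominates the additive terms, and log³ m ≥ k³ log³ n exceeds the factor O(log³ n) in Theorem 2. ∎

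**Corollary 2** *There is ε > 0 such that, for infinitely many m, some symmetric network of m units without self-connections has an initial configuration with the following property. Every configuration reachable from it by fewer than 2^{m^ε} changing updates has more than m/log³ m unstable units.*

*Proof.* Take the symmetric networks just constructed. They need at least T = 2^n changes to halt. If an earlier configuration had at most f unstable units, an order could reach it and thereafter update exactly the stable units. This order would starve at most f units and never halt. ∎

## 5 Starving Half of the Units

The constant δ in Corollary 1 is very small, and we have not tried to improve it. There is, however, a simple obstruction at ½, which does not depend on the update rules being threshold functions. A configuration that can be left by more than half of the units can be entered by fewer than half. A random run therefore keeps spreading out, and the configuration space is too small for this to last long.

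**Theorem 3** *Suppose a network of m units reaches a halting configuration, from a given initial one, under every order that starves at most f units, where m/2 ≤ f < m. Then some order makes it halt within (m + 2)² + 1 updates. Moreover, every language decided by such networks of polynomial size is in P/poly.*

*Proof.* Call unit i *active* at x if it is unstable at x, and either x_i = 0 or i is stable after being updated. If i is active at x, it is inactive at the resulting configuration. If i is inactive at x, updating it twice returns to x.

Call a configuration *far* if neither it nor any result of one update is halting. Let 𝒰 be the set of far configurations reachable from the initial one through far configurations. Each member of 𝒰 has at least f + 1 active units. Otherwise an order could starve those units, update each of the others twice in succession forever, and never halt.

Now update a uniformly random active unit at each step, as long as the run stays in 𝒰. Each move has probability at most 1/(f + 1), and each member of 𝒰 is entered by at most m − f − 1 moves. By induction, the probability of being at a given member of 𝒰 after t steps is at most

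((m − f − 1)/(f + 1))^t ≤ exp(−4t/(m + 2)).

For t = (m + 2)², the run is thus still in 𝒰 with probability less than 2^{−3m}. Once it has left 𝒰, at most one more update makes it halt.

Every finite run extends to a fair order, so the output found in this way is correct. There are at most 2^m initial configurations, and as in Adleman's argument [1] a single choice of the random bits works for all of them. This gives circuits of polynomial size. ∎

## 6 Conclusion

We have shown that threshold logic networks updated one unit at a time need much less fairness than the known asynchronous constructions assume. At polynomial size, asymmetric nets keep their full power when a small constant fraction of the units is starved, and symmetric nets when a fraction 1/log³ m is. Neither kind keeps it at one half, unless PSPACE ⊆ P/poly.

Our simulations are in two respects weaker than those of [13]. Their size is polynomial rather than linear in n, and Lemma 1 fails if several units of a group are updated simultaneously. We do not know whether these restrictions can be removed, nor what the largest tolerable fraction is for asymmetric nets. It also remains open whether a Hopfield net can sustain an exponentially long computation while a constant fraction of its units is starved.
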